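# Descartes' Rule of Signs for Finite-time Leader-following Consensus with Real Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts how often a follower can meet the leader before finite-time consensus. The agents are integrator chains of order $n$. The protocol is a homogeneous upgrade of a linear gain, fed by a transmitted vector that reproduces the consensus error. We show that every gain with real negative poles can be upgraded, explicitly and for every degree in $[-1,0)$. From any initial state, the number of meetings is then at most the number of sign changes of the initial barrier vector, hence at most $n-1$. The count follows from a theorem on linear differential equations whose real characteristic roots are separated by non-increasing functions. It extends the Hartman–Levin criterion, which requires constant separators. Its hypothesis is necessary and sufficient for disconjugacy under every non-decreasing change of time in the coefficients, jumps allowed.

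## I. Introduction

Leader-following consensus is a basic task for Multi-Agent Systems (MAS) [2]. Applications often add a time constraint, that agreement be exact after a finite time, and a space constraint, that no follower pass the leader. These can conflict: a finite-time controller may cross its target infinitely often, as in Fuller's problem [8].

For a single system, non-overshooting feedback was designed in [3] and made finite-time in [4], [5] by upgrading a linear gain to a homogeneous one [6], [7]. Li, Polyakov, Wang and Zheng [1] carried this design to MAS. They place all poles at one point and prove that a follower never overshoots if its barrier vector starts with nonnegative entries. We ask what the other sign patterns mean, and whether the poles must coincide: *how many times can a follower meet the leader, from an arbitrary initial state?*

Along a trajectory, the upgraded loop is a linear equation of order $n$ with moving poles. Such an equation is *disconjugate* if no nontrivial solution has $n$ zeros, counted with multiplicity. Real poles alone do not ensure this. Hartman [9] and Levin [10] proved that real poles separated by constants do, but here all poles escape to $-\infty$. For $n=2$, moving separators are covered by de la Vallée Poussin's test; see [11]. For equal poles, the barrier system of [1], [4] is tridiagonal, so Schwarz's theory of sign changes [12], [13] applies. That structure is generally lost for distinct poles.

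This paper gives the following results, which to our knowledge are new.

- Descartes' rule of signs holds, in every order, for real poles separated by non-increasing functions (Theorem 1). No bound on their speed is needed.
- This condition characterizes disconjugacy under all non-decreasing changes of time in the coefficients (Theorem 2).
- Every gain with real negative poles satisfies the matrix inequalities of the upgrade, with one explicit matrix for all degrees in $[-1,0)$ (Theorem 3).
- For these gains a follower meets the leader at most $n-1$ times, and this bound is attained (Theorem 4). For distinct poles and degree $-1$, the count survives matched disturbances below an explicit bound (Corollary 1).

Section II states the problem and Section III collects tools. Section IV treats moving poles, and Section V applies the result to consensus. Sections VI and VII give an example and the conclusion.

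*Notations:* $\eta_1,\dots,\eta_n$ is the canonical basis of $\mathbb R^n$, and $\|x\|_P=\sqrt{x^\top Px}$. Vector inequalities are entrywise. $\operatorname{var}(x)$ is the number of sign changes of $x$ after its zero entries are deleted. $W$ denotes a Wronskian. For a polynomial $f=\sum c_js^j$ we write $f(D)y=\sum c_jy^{(j)}$, also when the $c_j$ depend on time.

## II. Problem Formulation

*1) Agent dynamics:* let $n\ge2$ and
$$\dot x_i=Ax_i+Bu_i,\qquad i=0,\dots,N,\tag{1}$$
where $A$ is the $n\times n$ upper shift matrix and $B=\eta_n$. Agent $0$ is the leader, with $u_0=0$. The consensus errors are $e_i=x_i-x_0$.

*2) Communication network and transmitted data:* the graph is fixed and directed, has weights $w_{ij}\in\{0,1\}$, and contains a path from the leader to each follower. As in [1], the transmitted vectors are assumed to satisfy
$$v_0=0,\qquad v_i=\frac{\sum_j w_{ij}(x_i-x_j+v_j)}{\sum_j w_{ij}}.$$
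The unique solution is $v_i=e_i$ [1, Lemma 1], so the followers can be analyzed one at a time.

*3) Control protocol:* let $\mu\in[-1,0)$, $\Pi=\operatorname{diag}\{n-1,\dots,1,0\}$, $G=I_n-\mu\Pi$ and $\mathbf d(s)=\exp(sG)$. The upgrade of a gain $K\in\mathbb R^{1\times n}$ is
$$u_i=-\|v_i\|_{\mathbf d}^{1+\mu}K\mathbf d(-\ln\|v_i\|_{\mathbf d})v_i.\tag{2}$$
The homogeneous norm, recalled below, is induced by a solution $P$ of
$$P\succ0,\quad PG+GP\succ0,\quad P(A-BK)+(A-BK)^\top P\prec0.\tag{3}$$
For $\mu=-1$, solutions are taken in Filippov's sense.

*4) Control problem:* we use two notions.

**Definition 1.** *a) The gain $K$ is overdamped if*
$$p(s):=\det(sI_n-A+BK)=\prod_{k=1}^n(s+\lambda_k),\qquad 0<\lambda_1\le\dots\le\lambda_n.$$
*b) Let $T_i$ be the first time at which $e_i=0$. The meeting number $Z_i$ is the number of zeros of $\eta_1^\top e_i$ in $(0,T_i)$, counted with multiplicity.*

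The problem is to solve (3) for every overdamped gain and to bound $Z_i$ in terms of $e_i(0)$.

## III. Preliminaries

### A. Elements of Homogeneity Theory

Let (3) hold. For $e\ne0$, the canonical homogeneous norm $\|e\|_{\mathbf d}$ is the unique $V>0$ for which $z=\mathbf d(-\ln V)e$ has $\|z\|_P=1$. With $\|0\|_{\mathbf d}=0$ it is continuous, and it is smooth away from the origin. Along $\dot e=Ae+B(u+q)$, with $u$ given by (2) at $v_i=e$, one has [6]
$$\dot V=V^{1+\mu}\,\frac{z^\top P\big((A-BK)z+V^{-1-\mu}Bq\big)}{z^\top PGz}.\tag{4}$$
For $q=0$ the fraction is bounded above by a negative constant. Hence $V$ decreases to zero in finite time and stays there.

### B. Elements of Zero Counting

The next lemma is classical [14, Part V]. We include its proof because our functions have limited smoothness.

**Lemma 1.** *Let $y_0,\dots,y_{n-1}$ be $C^{n-1}$ on an open interval, with $W(y_{m_1},\dots,y_{m_k})>0$ for all $k$ and all $m_1<\dots<m_k$. For $c\neq0$, the function $y=\sum c_my_m$ has at most $\operatorname{var}(c)$ zeros, counted with multiplicity.*

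*Proof.* All multiplicities are below $n$, since the full Wronskian does not vanish. Discard the terms with $c_m=0$. If $\operatorname{var}(c)=0$, there are no zeros. Otherwise choose $j$ with $c_jc_{j+1}<0$, and set $\tilde y_m=\operatorname{sign}(m-j)(y_m/y_j)'$ for $m\ne j$. The identity
$$W(y_j,y_{m_1},\dots,y_{m_k})=y_j^{k+1}\,W\big((y_{m_1}/y_j)',\dots,(y_{m_k}/y_j)'\big)$$
shows that the $\tilde y_m$ again have positive Wronskians. The coefficients of $(y/y_j)'$ in this family have $\operatorname{var}(c)-1$ sign changes. Induction and Rolle's theorem finish the proof. ∎

## IV. Linear Equations with Moving Poles

Consider
$$p_t(D)y=0,\qquad p_t(s)=s^n+\sum_{j<n}a_j(t)s^j,\qquad t\in[0,T),\tag{5}$$
where $T\le\infty$ and the $a_j$ are real, Borel and locally bounded. Solutions have a locally absolutely continuous $y^{(n-1)}$ and satisfy (5) almost everywhere.

We say that $b\in\mathbb R^{n-1}$ *separates* a polynomial if that polynomial equals $\prod_{k=1}^n(s+\lambda_k)$ with
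$$\lambda_1\le b_1\le\lambda_2\le\dots\le b_{n-1}\le\lambda_n.$$
Put $h_m(s)=\prod_{l=1}^m(s+b_l)$ for $m=0,\dots,n-1$.

### A. The Rule of Signs

**Theorem 1.** *Suppose that $b(t)$ separates $p_t$ for every $t$, and that each $b_k$ is non-decreasing. Let $y$ be a nontrivial solution of (5), and let $\varphi(t)=(h_m(D)y(t))_{m=0}^{n-1}$, formed with $b(t)$.*

*a) $y$ has at most $\operatorname{var}\varphi(0)$ zeros in $(0,T)$, counted with multiplicity.*

*b) If $b$ is continuous and $\varphi(0)\ge0$, then $\varphi(t)\ge0$ for all $t$.*

Following Schwarz [12], we show that $k\times k$ minors obey a positive system. The minors of $\varphi$ do not, in general. The new step is to give each minor its own ordering of the separators.

Fix $b_1\le\dots\le b_{n-1}$, put $b_0=b_1$, and fix $1\le k\le n$. Below, $S$ and $J$ are $k$-element subsets of the positions $\{0,\dots,n-1\}$. Given $S$, label the positions as follows:

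- the elements of $S$, in increasing order, receive $k-1,k-2,\dots,0$;
- the other positions, in increasing order, receive $k,k+1,\dots,n-1$.

Let $\beta_m$ be the $b_l$ whose index $l$ is the label of position $m$. By construction,
$$l<m\ \Longrightarrow\ \begin{cases}\beta_m\le\beta_l,& m\in S,\\ \beta_m\ge\beta_l,& m\notin S.\end{cases}\tag{6}$$
Define polynomials of degree less than $n$, and their exterior products, by
$$f^S_m=\prod_{l=0}^{m-1}(s+\beta_l),\qquad f^S_J=\bigwedge_{m\in J}f^S_m,\qquad E_S=f^S_S,\qquad h_J=\bigwedge_{m\in J}h_m.$$
Factors are taken in increasing order of $m$. Such products of Newton polynomials correspond to factorial Schur functions [17].

Let $\mathcal C$ be the cone of nonnegative combinations of the $E_S$. Write $J\le S$ if the sorted lists compare entrywise. Write $S\to S'$ if $S'$ arises by replacing some $m\in S$ with $m+1\notin S$. This move exchanges the labels of $m$ and $m+1$. Thus, with the $\beta$ of $S$,
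$$f^{S'}_{m+1}=(s+\beta_{m+1})f^S_m=f^S_{m+1}+\delta f^S_m,\qquad f^{S'}_l=f^S_l\quad(l\ne m+1),\tag{7}$$
where $\delta=\beta_{m+1}-\beta_m\ge0$.

**Lemma 2.** *a) If $J\le S$, then $f^S_J\in\mathcal C$.*

*b) Let $m\in S$ and $l<m$. Replacing the factor $f^S_m$ of $E_S$ by $f^S_m/(s+\beta_l)$ gives an element of $\mathcal C$.*

*c) $E_S-h_S$ is a nonnegative combination of the $h_J$.*

*In each case the coefficients can be taken polynomial in $b$.*

*Proof.* a) Use induction on the sum of the elements of $S$. The case $J=S$ is the definition of $E_S$. Otherwise, find the first place at which the sorted lists differ, and lower that element of $S$ by one. This gives $S^-$ with $J\le S^-\to S$. By (7), $f^S_J$ equals either $f^{S^-}_J$ or $f^{S^-}_J+\delta f^{S^-}_{J^-}$, where $J^-\to J$ and $\delta\ge0$. These terms lie in $\mathcal C$ by induction.

b) From $\frac{f^S_{m+1}}{s+\beta_l}=f^S_m+(\beta_m-\beta_l)\frac{f^S_m}{s+\beta_l}$ we obtain
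$$\frac{f^S_m}{s+\beta_l}=\sum_{j=l}^{m-1}\Big(\prod_{j<a<m}(\beta_a-\beta_l)\Big)f^S_j.$$
Insert this into $E_S$. The terms with $j\in S$ vanish. For $j\notin S$, let $\sigma$ be the number of elements of $S$ strictly between $j$ and $m$. By (6), the product is zero or has sign $(-1)^\sigma$. Moving $f^S_j$ to its sorted place contributes another factor $(-1)^\sigma$. The term is therefore a nonnegative multiple of $f^S_J$, where $J=(S\setminus\{m\})\cup\{j\}\le S$. Now apply a).

c) The label $0$ sits at position $\max S$, so $b_0$ does not occur in $E_S$. Hence the factors of $E_S$ are Newton polynomials of a rearrangement of $(b_1,\dots,b_{n-1})$. Every rearrangement is reached from the increasing one by adjacent exchanges that move the larger entry to the left. As in (7), each exchange adds to one Newton polynomial a nonnegative multiple of the preceding one. It therefore leaves each exterior product unchanged or adds to it a nonnegative multiple of another. Composing the exchanges proves c). ∎

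*Proof of Theorem 1.* Let $y_m$ be the solution with $\varphi(0)=\eta_{m+1}$, so that $y=\sum_m\varphi_m(0)y_m$. Fix a $k$-element set $J$ and a time $t_1\in(0,T)$. By Lemma 1, claim a) follows once we show that the Wronskian $W_J$ of $(y_j)_{j\in J}$ is positive on $(0,t_1]$.

Assume first that the $\lambda_l(t)$ and $b_l(t)$ are smooth and that the separation is strict. Put
$$F_S(t)=\det\big[f^S_m(D)y_j(t)\big]_{m\in S,\,j\in J},$$
formed with $b(t)$. At each time, $F_S$ is the value at $E_S$ of a linear functional that does not depend on $S$. We differentiate row by row. This replaces $f^S_m$ by
$$sf^S_m+\sum_{l<m}\dot\beta_l\,\frac{f^S_m}{s+\beta_l}.$$
Since $\dot\beta_l\ge0$, the sum contributes an element of $\mathcal C$, by Lemma 2b). For the term $sf^S_m$ there are three cases.

- If $m+1\in S$, then $sf^S_m=f^S_{m+1}-\beta_mf^S_m$ contributes $-\beta_mE_S$.
- If $m+1\notin S$ and $m<n-1$, then by (7) the contribution is $E_{S'}-\beta_{m+1}E_S$.
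- If $m=n-1$, then $f^S_m=h_{n-1}$. Partial fractions give
$$p_t=(s+c)h_{n-1}-\sum_{l=1}^{n-1}\gamma_l\frac{h_{n-1}}{s+b_l},\qquad \gamma_l=-\frac{p_t(-b_l)}{h_{n-1}'(-b_l)},$$
with $c=a_{n-1}-b_1-\dots-b_{n-1}$. The numerator has sign $(-1)^l$ and the denominator has sign $(-1)^{l-1}$, so $\gamma_l>0$. Since $p_t(D)y_j=0$, the contribution is $-cE_S$ plus an element of $\mathcal C$, by Lemma 2b).

Thus $\dot F=M(t)F$, where $M$ is continuous and has nonnegative off-diagonal entries. Moreover, $M_{SS'}\ge1$ whenever $S\to S'$, and $M_{SS}\ge-C$. The constant $C$ depends only on $n$ and on a bound for the $|\lambda_l|$ on $[0,t_1]$.

Lemma 2c) gives $F(0)\ge0$ and $F_J(0)\ge1$. Hence $F\ge0$ and $F_J(t)\ge\exp(-Ct)$. Also $\dot F_S\ge-CF_S+F_{S'}$ whenever $S\to S'$. Take a chain $S_0\to\dots\to S_d=J$ starting at $S_0=\{0,\dots,k-1\}$. Since $F_{S_0}=W_J$, repeated integration gives
$$W_J(t)\ge\exp(-Ct)\,\frac{t^d}{d!},\qquad 0\le t\le t_1.\tag{8}$$

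In the general case, extend $\lambda_l$ and $b_l$ to $t<0$ by their values at $0$. Convolve them with a smooth probability density supported in $[0,\varepsilon]$. Then add $2l\varepsilon$ to $\lambda_l$ and $(2l+1)\varepsilon$ to $b_l$. The new data are smooth and strictly separated, and the separators remain non-decreasing.

As $\varepsilon\to0$, the separators at $t=0$ converge to $b(0)$, and the coefficients converge boundedly in $L^1(0,t_1)$. By Gronwall's inequality, the solutions and their first $n-1$ derivatives converge uniformly. The constant $C$ is uniform in $\varepsilon$, so (8) passes to the limit. This proves a).

For $k=1$ we have $E_{\{m\}}=h_m$, so $F$ is the vector $\varphi$ of the solution $y_j$. If $b$ is continuous, the inequality $F\ge0$ also passes to the limit. Claim b) follows by linearity. ∎

### B. Necessity of the Condition

**Theorem 2.** *For the family $p_t$ in (5), the following are equivalent.*

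*a) For every non-decreasing $\theta:\mathbb R\to[0,T)$, not necessarily continuous, the equation $p_{\theta(\tau)}(D)y(\tau)=0$ is disconjugate on $\mathbb R$.*

*b) Each $p_t$ equals $\prod_k(s+\lambda_k(t))$ with real $\lambda_1(t)\le\dots\le\lambda_n(t)$, and*
$$\lambda_k(t)\le\lambda_{k+1}(t')\qquad\text{for all }t\le t'\text{ and }k<n.$$

*c) The family has non-decreasing separators.*

*Proof.* For b)⇒c), take $b_k(t)=\sup_{\tau\le t}\lambda_k(\tau)$. For c)⇒a), apply Theorem 1 with the separators $b\circ\theta$ on each half-line $[\tau_0,\infty)$.

Assume a). Constant maps $\theta$ show that all roots are real. Suppose that $\lambda_{k+1}(t')<c<\lambda_k(t)$ for some $t<t'$, and choose $c$ so that $-c$ is a root of neither $p_t$ nor $p_{t'}$. Let $\theta=t$ for $\tau<0$ and $\theta=t'$ for $\tau\ge0$. Call the resulting operator $\mathcal L$. Multiplying solutions by $\exp(c\tau)$, we may assume $c=0$.

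Let $g_-$ and $g_+$ solve the constant-coefficient equations
$$\prod_{j\ge k}(D+\lambda_j(t))\,g_-=0,\qquad \prod_{j\le k+1}(D+\lambda_j(t'))\,g_+=0,$$
each with initial data $(1,0,\dots,0)$ at $0$. With all their derivatives, $g_-$ decays at $+\infty$ and $g_+$ decays at $-\infty$. Take a smooth $\chi$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $R>2$ set
$$\xi(\tau)=1-\chi(\tau)g_-(\tau+R)-\chi(-\tau)g_+(\tau-R).$$
This function vanishes to order at least $n-k+1$ at $-R$, and at least $k+1$ at $R$. As $R\to\infty$, $\mathcal L\xi$ tends uniformly to $p_t(0)\neq0$ on $\tau<0$ and to $p_{t'}(0)\ne0$ on $\tau>0$. Fix $R$ so that $\mathcal L\xi$ has a strict constant sign on each half-line.

We now use Pólya's factorization [15]. Let $y_j$ solve $\mathcal Ly_j=0$ and vanish to exact order $n-j$ at $-R-1$. Put $W_j=W(y_1,\dots,y_j)$ and $W_0=1$. No $W_j$ vanishes on $[-R,R]$, since otherwise some nontrivial solution would have $n$ zeros. The functions $\xi_j=W(y_1,\dots,y_j,\xi)/W_{j+1}$ are $C^{n-1-j}$, are smooth away from $0$, and satisfy
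$$\xi_j'=\frac{W_jW_{j+2}}{W_{j+1}^2}\,\xi_{j+1}\quad(j<n-1),\qquad \xi_{n-1}'=\frac{W_{n-1}}{W_n}\,\mathcal L\xi\quad(\tau\ne0).$$

Count the zeros of $\xi_j$ at $-R$ and $R$ with weights $\max(n-k+1-j,0)$ and $\max(k+1-j,0)$, and count each interior zero once. The total is at least $n+2$ for $j=0$. By Rolle's theorem, it drops by at most one at each step. For $j=n-1$ both weights are at most one, so $\xi_{n-1}$ has three distinct zeros. But it is strictly monotone on each of $[-R,0]$ and $[0,R]$, a contradiction. ∎

**Remark 1.** Condition b) holds whenever the poles are real and each moves leftward. In particular, it covers poles $-\omega(t)\lambda_k$ with $\lambda_k>0$ and any positive non-decreasing $\omega$, such as the prescribed-time gain $\omega=1/(T-t)$. The Hartman–Levin hypothesis amounts to imposing b) for $t>t'$ as well.

## V. Finite-time Consensus Control Design

### A. Upgrading an Overdamped Gain

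Let $K$ be overdamped. List the $\lambda_k$ in decreasing order as $\nu_k=\lambda_{n-k}$, $k=0,\dots,n-1$, and define
$$g_k=\eta_1^\top A^{n-1-k}\prod_{l<k}(A+\nu_lI_n),\qquad P_0=\sum_{k=0}^{n-1}\nu_k\,g_k^\top g_k.\tag{9}$$

**Theorem 3.** *For every overdamped $K$ and every $\mu\in[-1,0)$, we have $P_0\succ0$, $B^\top P_0=K$, and*
$$P_0(A-BK)+(A-BK)^\top P_0\preceq-K^\top K-\lambda_1P_0,\tag{10}$$
$$P_0\preceq P_0G+GP_0\preceq(4n-2)P_0.\tag{11}$$
*Hence $P=P_0/r^2$ solves (3) for each $r>0$, and with this choice*
$$T_i\le\frac{4n-2}{|\mu|\lambda_1}\,\|e_i(0)\|_{\mathbf d}^{|\mu|}.$$

*Proof.* Identify the row $\eta_{j+1}^\top$ with $s^j$. Right multiplication by $A-BK$ is then multiplication by $s$ modulo $p$, and $g_k=s^{n-1-k}\prod_{l<k}(s+\nu_l)$. These polynomials vanish to different orders at $0$. They are therefore independent, and $P_0\succ0$.

We have $sg_{k+1}=(s+\nu_k)g_k$ for $k<n-1$, and $p=(s+\nu_{n-1})g_{n-1}$. Thus
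$$sg_k=p-\sum_{l\ge k}\nu_lg_l.$$
The case $k=0$ gives $K=\sum_l\nu_lg_l$. This equals $B^\top P_0$, because $g_lB=1$. It also follows that the left side of (10) equals $-K^\top K-\sum_k\nu_k^2g_k^\top g_k$, which proves (10).

For (11), note that
$$g_k\Pi=(n-1)g_k-sg_k'=\sum_{l<k}\Big(g_k-\frac{sg_k}{s+\nu_l}\Big).$$
Fix $x\in\mathbb R^n$ and $l\le n-2$. Put $\psi_k=g_kx$. For $k>l$, let $\zeta_k$ be the row $sg_k/(s+\nu_l)$ applied to $x$, and let $\rho_k=\nu_k/\nu_l\in(0,1]$. The identity $s+\nu_k=\rho_k(s+\nu_l)+(1-\rho_k)s$ gives
$$\zeta_{l+1}=\psi_l,\qquad \zeta_{k+1}=\rho_k\psi_k+(1-\rho_k)\zeta_k,$$
where the last step defines $\zeta_n$. By convexity, $\zeta_{k+1}^2-\zeta_k^2\le\rho_k(\psi_k^2-\zeta_k^2)$. Summing over $k$ and multiplying by $\nu_l$, we get
$$\sum_{k>l}\nu_k\zeta_k^2\le\sum_{k\ge l}\nu_k\psi_k^2.$$
Since $\psi^2-\zeta^2\le2\psi(\psi-\zeta)\le3\psi^2+\zeta^2$, it follows that
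$$-\nu_l\psi_l^2\le2\sum_{k>l}\nu_k\psi_k(\psi_k-\zeta_k)\le4x^\top P_0x.$$
Summing over $l$ yields $-P_0\preceq P_0\Pi+\Pi P_0\preceq4(n-1)P_0$. As $G=I_n+|\mu|\Pi$, this proves (11). Finally, (4) gives $\dot V\le-\frac{\lambda_1}{4n-2}V^{1+\mu}$, and hence the bound on $T_i$. ∎

**Remark 2.** If all poles equal $-\lambda$, then $P_0$ solves the parametric Lyapunov equation $A^\top P+PA-PBB^\top P=-\lambda P$ of [16]. Feasibility of (3) for equal poles and $\mu=-1$ is stated in [4, Theorem 1]. For a general stabilizing gain, the usual continuity argument gives only degrees near zero.

### B. The Number of Meetings

Choose a constant vector $b$ that separates $p$, for instance $b_k=\lambda_{k+1}$. Let $H$ have the rows $-\eta_1^\top h_m(A)$, $m=0,\dots,n-1$. For equal poles this is the barrier matrix of [1].

**Theorem 4.** *Let $K$ be overdamped, let $\mu\in[-1,0)$, and let $P$ be any solution of (3). The MAS (1), (2) reaches consensus in finite time, and the following hold.*

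*a) If $e_i(0)\ne0$, then for every $\varrho\ge\|e_i(0)\|_{\mathbf d}$,*
$$Z_i\le\operatorname{var}\big(H\mathbf d(-\ln\varrho)e_i(0)\big)\le n-1.$$
*In particular, $Z_i\le\operatorname{var}(He_i(0))$ when $\|e_i(0)\|_P\le1$.*

*b) The homogeneous cone $\{0\}\cup\{e_i\neq0:H\mathbf d(-\ln\|e_i\|_{\mathbf d})e_i\ge0\}$ is positively invariant and lies in $\{\eta_1^\top e_i\le0\}$.*

*c) Some initial states give $Z_i=n-1$.*

*Proof.* Finite-time convergence follows from (4). On $[0,T_i)$ put $y=\eta_1^\top e_i$, $V=\|e_i\|_{\mathbf d}$ and $\omega=V^\mu$. The function $\omega$ is continuous and increasing. The vector $z=\mathbf d(-\ln V)e_i$ has entries $z_j=V^{-1}\omega^{n-j}y^{(j-1)}$. So $y^{(n)}=-V^{1+\mu}Kz$ is equation (5) with
$$p_t(s)=\omega(t)^n\,p\big(s/\omega(t)\big)=\prod_k\big(s+\omega(t)\lambda_k\big).$$
The functions $\omega(t)b_k$ are non-decreasing separators. The associated vector $\varphi$ satisfies
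$$(Hz)_{m+1}=-V^{-1}\omega^{n-1-m}\varphi_m.$$
Theorem 1, applied to $-y$, gives b), and gives a) for $\varrho=V(0)$. For larger $\varrho$, redefine $V(0)=\varrho$ at that single instant. This changes no solution of (5) and keeps $\omega$ non-decreasing, so Theorem 1 applies again.

For c), let $f(\tau)=\prod_{j=1}^{n-1}(\tau-j)/(n-1)!$, and give $e_i(0)$ the entries $\varepsilon^{n-j}f^{(j-1)}(0)$. As $\varepsilon\to0$ this state tends to $\eta_n$, near which the control is bounded. Taylor's formula gives $\varepsilon^{1-n}y(\varepsilon\tau)=f(\tau)+O(\varepsilon)$ on $[0,n]$. For small $\varepsilon$, the function $y$ therefore changes sign $n-1$ times before $T_i$. ∎

**Remark 3.** Real poles are necessary for the bound $n-1$ to hold at all admissible degrees. Suppose that $A-BK$ is Hurwitz with a non-real eigenvalue, and fix a Lyapunov matrix $P$. Then (3) holds for small $|\mu|$. The linear loop $\mu=0$ has a solution with infinitely many crossings. By continuous dependence on $\mu$ away from the origin, any given number of these crossings persists for small $|\mu|$.

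### C. Robustness Analysis

Let the errors obey $\dot e_i=Ae_i+B(u_i+q_i)$, where $q_i$ is Borel and $|q_i|\le\bar q$. This includes an unknown bounded input of the leader.

**Corollary 1.** *Let $K$ be overdamped with distinct poles, and choose $\lambda_k<b_k<\lambda_{k+1}$. Let $\mu=-1$, $P=P_0/r^2$ and $\mathbf v(s)=(1,s,\dots,s^{n-1})^\top$. If*
$$\bar q<r\min\Big\{\sqrt{\lambda_1},\ \min_k\frac{|p(-b_k)|}{\|\mathbf v(-b_k)\|_{P_0}}\Big\},\tag{12}$$
*then consensus is reached in finite time, and claims a) and b) of Theorem 4 remain true.*

*Proof.* Here $z^\top P_0z=r^2$. By (10) and $B^\top P_0=K$,
$$2z^\top P_0\big((A-BK)z+Bq_i\big)\le-(Kz)^2+2q_iKz-\lambda_1r^2\le\bar q^2-\lambda_1r^2<0.$$
By (4) and (11), $V$ decreases to zero in finite time and stays there.

Next, absorb the disturbance into the gain:
$$u_i+q_i=-\big(K-r^{-2}q_i\,z^\top P_0\big)z.$$
The new gain has characteristic polynomial $\tilde p_t(s)=p(s)-r^{-2}q_i\,z^\top P_0\mathbf v(s)$. By the Cauchy–Schwarz inequality and (12), $\tilde p_t(-b_k)$ has the same sign $(-1)^k$ as $p(-b_k)$. Since $\tilde p_t$ is monic of degree $n$, it has $n$ real roots and $b$ separates it. The proof of Theorem 4 now applies with $\tilde p_t$ in place of $p$. ∎

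Any given $\bar q$ satisfies (12) for large $r$. The corresponding result for disturbances of either sign in [1, Corollary 3] concerns cone invariance for $n=2$.

## VI. Worked Example

Let $n=3$, with poles $-1,-2,-3$, and take $b=(2,3)$. Formula (9) and the definition of $H$ give
$$K=\begin{pmatrix}6&11&6\end{pmatrix},\quad P_0=\begin{pmatrix}36&30&6\\30&43&11\\6&11&6\end{pmatrix},\quad H=-\begin{pmatrix}1&0&0\\2&1&0\\6&5&1\end{pmatrix}.$$
The matrix $HGH^{-1}$ has the entry $2|\mu|$ in position $(3,1)$, so the barrier system is not tridiagonal. Take $P=P_0/18^2$. The three states below lie in the unit ball of $\|\cdot\|_P$, and Theorem 4 gives these bounds for every $\mu\in[-1,0)$.

| $e_i(0)^\top$ | $(He_i(0))^\top$ | Meeting number |
|---|---|---|
| $(-1,0,0)$ | $(1,2,6)$ | $0$ |
| $(-1,3,0)$ | $(1,-1,-9)$ | at most $1$ |
| $(-1,3,-10)$ | $(1,-1,1)$ | at most $2$ |

For $\mu=-1$ and the strict separators $b=(1.5,2.5)$, condition (12) holds with $\bar q=0.6$. Under any such disturbance and from any initial state, a follower meets the leader at most twice before its error vanishes.

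## VII. Conclusion

Every overdamped linear protocol for integrator chains has an explicit finite-time upgrade of each degree in $[-1,0)$. The sign pattern of its barrier vector bounds the number of meetings with the leader, and non-overshooting is the case of no sign change. The count rests on an exact condition for disconjugacy under arbitrary non-decreasing changes of time in the coefficients. The consensus results assume that the transmitted vector equals the consensus error; delayed or inexact transmission is not covered.
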